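# Sampling total-variation deconvolution posteriors in nearly linear time: when kinks replace curvature

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov chain Monte Carlo, Gibbs sampler, total-variation prior, Bayesian lasso, transport inequality

**AMS subject classification (2020):** primary 65C05, 60J22; secondary 62F15, 68U10, 60E15

**Abstract**

The posterior for image deconvolution with a total-variation prior is log-concave, but it is not smooth and in general not strongly log-concave. We prove that for an image with $d$ pixels it can be sampled from a cold start, with total variation error $\varepsilon$, in $d\,\mathrm{polylog}(d/\varepsilon)$ operations. This holds for every fixed finitely supported blur, noise level and regularization parameter, even when the blur is singular. The algorithm is the single-site Gibbs sampler with a polylogarithmic cap on pixel values. As consequences, the posterior has a polylogarithmic Poincaré constant, and each pixel marginal can be sampled in polylogarithmic time. The proof shows that the kinks of the prior supply the curvature missing from the likelihood. The same method gives mixing in $O(d\log d)$ updates for the underdetermined Bayesian lasso and for box-constrained models.

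## 1 Introduction

Bayesian imaging requires samples from a density $\pi\propto \mathrm e^{-U}$ on $\mathbb R^d$ with one coordinate per pixel, so one wants algorithms whose cost is close to linear in $d$. We consider potentials of the following kind.

**H1.** *$U=f+g$, where:*

*(i) $f$ is convex and $C^2$, and $\partial_{jj}f\le L$ for every $j$.*

*(ii) $g=\sum_e\psi_e$ is a finite sum of convex functions. Each $\psi_e$ depends on at most $k_0$ coordinates and is $\alpha_0$-Lipschitz in each of them. Each coordinate enters at most $k_0$ terms.*

We set $G=\alpha_0k_0^2$ and $\beta=1+L/2+G^2$. The function $g$ is $G$-Lipschitz in each coordinate.

The central example is deconvolution with a total-variation prior. The pixels form the torus $\mathbb T=(\mathbb Z/n\mathbb Z)^2$, so that $d=n^2$, and
$$
U(x)=\frac{\|Hx-y\|^2}{2\sigma^2}+\alpha\sum_{p\in\mathbb T}|\mathrm Dx(p)|_q ,\qquad \mathrm Dx(p)=\big(x_{p+(1,0)}-x_p,\ x_{p+(0,1)}-x_p\big). \tag{1}
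$$
Here $Hx=h*x$ is a blur, $y$ is the observed image and $\sigma,\alpha>0$. The prior is anisotropic for $q=1$ and isotropic for $q=2$. Condition **H1** holds with $L=\|h\|^2/\sigma^2$, $k_0=3$ and $\alpha_0=2\alpha$.

Durmus, Moulines and Pereyra [2018] introduced the Moreau–Yosida unadjusted Langevin algorithm (MYULA) for such targets. They used it to compute pixelwise credible intervals for (1) with a $9\times9$ uniform blur. The Fourier transform of that kernel has zeros, so the strong convexity modulus of (1) is zero or $O(1/d)$. Their guarantee for this situation is a high power of $d$ ($d^7$ iterations in the preprint), and it involves growth constants of $U$ that are not estimated.

Later results are much sharper, but they assume strong convexity or take an isoperimetric constant as input. Xin and Zhang [2026] obtain $\tilde O(d/\varepsilon)$ iterations for MYULA in Wasserstein distance when $f$ is well conditioned and $g$ has a bounded Lipschitz constant. High-accuracy methods are given by Fan et al. [2023], by Liu and Chewi [2026], who need a sampling oracle for $g$, and by Sun [2026], who needs a warm start. In all these bounds the number of passes over the image grows as a power of $d$. The subpolynomial query bound of OpenAI [2026] is for smooth, well-conditioned potentials.

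Two works are closer to ours. Flock et al. [2024] prove a dimension-independent rate for a blocked sampler applied to a smoothed version of (1). They assume a block diagonal dominance condition on $H^\top H$, which excludes singular blurs. Ascolani et al. [2024] prove that the Gibbs sampler contracts entropy at a dimension-free rate per sweep when $U$ is strongly convex and its nonsmooth part is separable. The potential (1) has neither property, and coordinate descent can stall on such penalties [Friedman et al., 2007].

We prove that the Gibbs sampler nevertheless samples (1) in nearly linear time (Theorem 4). To our knowledge, neither such a bound nor a polylogarithmic Poincaré constant was known for ill-posed deconvolution. The proof has three parts.

1. A transport inequality for the Knothe–Rosenblatt map implies entropy contraction, even when $g$ is nonsmooth and nonseparable. We use the interpolation of Ascolani et al. [2024], and pay for the nonsmooth interactions with a term that their argument discards.
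2. Each kink of $g$ contributes curvature to this transport inequality wherever the state is locally of moderate size. This adapts an idea of Klartag [2014], in whose work the faces of a cube play the part of our kinks.
3. The pixels where the state is large form small clusters, and a convolution is quantitatively injective on small sets. The main difficulty is a pointwise moment bound for (1), where no maximum principle is available. Bounds of this type go back to Ruelle [1976] for lattice systems with single-site confinement, which (1) lacks.

Section 2 presents the algorithm and the first two parts, and Section 3 states the main results. Section 4 proves the statements of Section 2. Section 5 contains the local estimates for (1), and Section 6 completes the proofs.

### Notations and conventions

We write $\|\cdot\|$ for the Euclidean norm, $\|\mu-\nu\|_{\rm TV}=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$, and $\mathrm{KL}$ for relative entropy. The vector $x_{-j}$ is $x$ without its $j$-th coordinate, and $x_{<j}$, $x_{>j}$ have the obvious meaning. Pixels are ordered arbitrarily.

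On $\mathbb Z^2$ and $\mathbb T$ we use the sup-distance $|p-p'|$, and $Q(p,s)$ is the closed ball of radius $s$ about $p$. A set is *$s$-connected* if it is connected when points at distance at most $s$ are joined. *Connected* means $1$-connected. We use the standard bound $d\{\mathrm e(2s+1)^2\}^k$ on the number of $s$-connected subsets of $\mathbb T$ of size $k$.

The convex function $N(s)=\sqrt{1+s^2}-1$ satisfies
$$
\tfrac13\min(s^2,|s|)\le N(s)\le\min(s^2,|s|),\qquad s^2\le(2+|s|)N(s),\qquad N(ts)\ge t^2N(s)\ \text{ for } t\in[0,1]. \tag{2}
$$
Arithmetic operations, elementary functions, the Gaussian distribution and quantile functions, and uniform random draws have unit cost. The constants $c,C>0$ may change from line to line and never depend on $d$.

## 2 The Gibbs sampler and triangular transport

For $\Lambda\ge1$ let $\Omega=[-\Lambda,\Lambda]^d$ and $\pi_\Lambda\propto \mathrm e^{-U}\mathbb 1_\Omega$. One step of the Gibbs kernel $P_\Lambda$ picks $j$ uniformly and redraws $x_j$ from $\pi_\Lambda(\cdot\mid x_{-j})$. We write $P$ for the corresponding kernel for $\pi$ on $\mathbb R^d$. Let $\mathcal P_\Lambda$ be the set of laws with a continuous positive density on $\Omega$. It is preserved by $P_\Lambda$.

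For (1), a step has bounded expected cost. The conditional density is proportional to $\exp\{-L(s-s_0)^2/2-\phi(s)\}$ on $[-\Lambda,\Lambda]$, where $s_0$ and the $G$-Lipschitz function $\phi$ are computed from boundedly many pixels. Let $s_1$ be the projection of $s_0$ on the interval. Propose from the density proportional to $\exp\{-L(s-s_0)^2/2+G|s-s_1|\}$, which consists of two truncated Gaussian pieces. Accept with probability $\exp\{\phi(s_1)-\phi(s)-G|s-s_1|\}\ge \mathrm e^{-2G|s-s_1|}$. Under the proposal, $|s-s_1|$ is stochastically dominated by the law proportional to $\mathrm e^{-Lt^2/2+Gt}$ on $\mathbb R_+$. The acceptance rate is therefore bounded below in terms of $G/\sqrt L$.

Fix $\mu\in\mathcal P_\Lambda$ and let $T$ be the Knothe–Rosenblatt map from $\pi_\Lambda$ to $\mu$. Its component $T_j$ depends only on $z_1,\dots,z_j$, and $T_j(z_{<j},\cdot)$ is the increasing map from $\pi_\Lambda(\mathrm dz_j\mid z_{<j})$ to $\mu(\mathrm dx_j\mid T_{<j}(z))$. This is a $C^1$ diffeomorphism of $[-\Lambda,\Lambda]$, and $\partial_jT_j$ is continuous and positive on $\Omega$. Throughout the paper,
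$$
Z\sim\pi_\Lambda,\qquad X=T(Z)\sim\mu,\qquad v=v(Z)=X-Z .
$$
We also put $\mathcal K_j(\mu)=\mathbb E\,\mathrm{KL}\big(\mu(\cdot\mid X_{-j})\,\big|\,\pi_\Lambda(\cdot\mid X_{-j})\big)$.

**Proposition 1.** *Assume **H1**. For all $\mu\in\mathcal P_\Lambda$ and $t\in[0,1]$,*
$$
t\,\mathrm{KL}(\mu|\pi_\Lambda)\le2\sum_{j=1}^d\mathcal K_j(\mu)+\beta t^2\,\mathbb E\|v\|^2 .
$$

*Proof.* See Section 4.1. □

**Corollary 2.** *Assume **H1**. Let $\mu_0\in\mathcal P_\Lambda$, $A\ge1$ and $\delta\ge0$. Suppose that each of the laws $\mu=\mu_0P_\Lambda^k$, $k\ge0$, satisfies*
$$
\mathbb E\|v\|^2\le A\{\mathrm{KL}(\mu|\pi_\Lambda)+\delta\}. \tag{3}
$$
*Then $\mathrm{KL}(\mu_0P_\Lambda^k|\pi_\Lambda)\le\{1-(8\beta Ad)^{-1}\}^k\,\mathrm{KL}(\mu_0|\pi_\Lambda)+\delta$ for all $k$.*

*Proof.* Convexity of $\mathrm{KL}$ and the chain rule give $\mathrm{KL}(\mu P_\Lambda|\pi_\Lambda)\le \mathrm{KL}(\mu|\pi_\Lambda)-d^{-1}\sum_j\mathcal K_j(\mu)$. Proposition 1 with $t=(2\beta A)^{-1}$ gives $\sum_j\mathcal K_j(\mu)\ge(8\beta A)^{-1}\{\mathrm{KL}(\mu|\pi_\Lambda)-\delta\}$. Now iterate. □

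The next result is our tool for proving (3) without strong convexity. For a convex function $\psi$, the remainder
$$
\mathcal R_\psi=\psi(Z+v)-\psi(Z)-\langle\nabla\psi(Z),v\rangle
$$
is almost surely defined, nonnegative, and linear in $\psi$.

**Proposition 3.** *Assume **H1** and let $\mu\in\mathcal P_\Lambda$.*

*(a) $\mathrm{KL}(\mu|\pi_\Lambda)\ge\mathbb E\big[\mathcal R_f+\sum_e\mathcal R_{\psi_e}+\frac14\sum_jN(\partial_jv_j)\big]$.*

*(b) Let $K\ge1$ and $\Lambda\ge8K$. Let $u\in\mathbb R^d$ satisfy $\|u\|_1\le4$, and suppose that its last nonzero entry $u_j$ satisfies $|u_j|\ge1/2$. Let $\mathsf G$ be the event that $|\partial_jf(Z)|\le K$ and that $|Z_i|\le K$ whenever $u_i\neq0$. Then, with $C$ depending only on $K,L,G$,*
$$
\mathbb E\big[\mathbb 1_{\mathsf G}\,N(\langle u,v\rangle)\big]\le C\,\mathbb E\big[\mathcal R_{|\langle u,\cdot\rangle|}+N(\partial_jv_j)\big].
$$

*Proof.* See Section 4.2. □

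## 3 Main results

We begin with the posterior (1), for $q\in\{1,2\}$.

**H2.** *The kernel $h:\mathbb Z^2\to\mathbb R$ is supported in $Q(0,r)$ for an integer $r\ge1$, and $\sum_ph_p=1$.*

The kernel may change sign, and its Fourier transform may vanish along curves.

**H3** $(B,\ell)$**.** *Every connected set $\mathsf A\subset\mathbb T$ with $|\mathsf A|\ge\ell$ satisfies $\sum_{p\in\mathsf A}y_p^2\le B^2|\mathsf A|$.*

This holds for every $\ell$ if $\|y\|_\infty\le B$. It also covers the usual observation model $y=Hx^\dagger+\sigma\xi$, with $\|x^\dagger\|_\infty\le B_0$ and $\xi$ standard Gaussian. Indeed $\mathbb P(\sum_{\mathsf A}\xi_p^2>s|\mathsf A|)\le(\sqrt2\,\mathrm e^{-s/4})^{|\mathsf A|}$. A union bound over connected sets then shows that, with probability at least $1-1/d$, **H3** holds for all $\ell\ge\log d$ with $B=B(B_0,h,\sigma)$.

**Theorem 4.** *Assume **H2** and let $B>0$. There are exponents $a,b$ depending only on $r$, and constants $C_0,C_1,C_2$ depending only on $(h,\sigma,\alpha,B)$, with the following property. Let $\varepsilon\in(0,1/2)$, let $\ell$ be an integer with $\log(d/\varepsilon)\le\ell\le n/C_0$, and let $y$ satisfy **H3**$(B,\ell)$. Take $\Lambda=C_1\ell^b$ and let $\mu_0$ be uniform on $\Omega$. Then the posterior $\pi$ defined by (1) satisfies*
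$$
\|\mu_0P_\Lambda^k-\pi\|_{\rm TV}\le\varepsilon\qquad\text{for all }k\ge C_2\,d\,\ell^{a}.
$$

*Proof.* See Section 6.1. □

Taking $\ell=\lceil\log(d/\varepsilon)\rceil$ gives a total expected cost of $O(d\log^a(d/\varepsilon))$. The error is measured on the whole image, against the unsmoothed and unconstrained posterior.

**Corollary 5.** *Under the assumptions of Theorem 4, the following hold with $C=C(h,\sigma,\alpha,B)$.*

*(a) $\mathrm{Var}_\pi(F)\le C\ell^a\int\|\nabla F\|^2\mathrm d\pi$ for all locally Lipschitz $F\in L^2(\pi)$.*

*(b) For any pixel $p$, the posterior marginal of $x_p$ can be sampled with total variation error $3\varepsilon$ at expected cost $C\ell^{3a}$, using only the data in $Q(p,C\ell^a)$.*

*Proof.* See Section 6.2. □

Part (b) shows that pixelwise credible intervals are local functions of the data, up to a small error in coverage. Part (a) provides the constant that general sampling theorems take as input. It also applies to the diffusion behind MYULA. The Moreau envelope satisfies $0\le g-g^\lambda\le\lambda\|g\|_{\rm Lip}^2/2\le8\lambda\alpha^2d$ [Durmus et al., 2018]. By bounded perturbation, the Langevin diffusion for $f+g^\lambda$ therefore has spectral gap at least $c\ell^{-a}$ whenever $\lambda\le(\alpha^2d)^{-1}$.

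The method does not require $H$ to be local. Consider the Bayesian lasso of Park and Casella [2008] with known noise level,
$$
U(x)=\|Hx-y\|^2/(2\sigma^2)+\alpha\|x\|_1,\qquad H\in\mathbb R^{n_0\times d}. \tag{4}
$$

**H4.** *There are $B,\kappa>0$ such that $\|H\|_{\rm op}\le B$, $\|y\|^2\le B^2d$, and $\|Hw\|\ge\kappa\|w\|$ for every $w$ with at most $\kappa d$ nonzero entries.*

The conditions on $H$ hold with high probability for normalized Gaussian designs with any fixed ratio $n_0/d>0$. In optimization, conditions of this type are known to replace strong convexity [Agarwal et al., 2012].

**Theorem 6.** *Let $\pi$ be given by (4) and assume **H4**. Let $\mu_0=\mathcal N(0,s^2\mathrm{I}_d)$ with $s^{-2}=2B^2/\sigma^2+\alpha$. There is $C=C(\sigma,\alpha,B,\kappa)$ such that for all $k\geq 0$,*
$$
\|\mu_0P^k-\pi\|_{\rm TV}\le C\sqrt d\,\mathrm e^{-k/(Cd)}+\mathrm e^{-d}.
$$

*Proof.* See Section 6.3. □

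Thus $O(\log d)$ passes over the design matrix suffice, even when $H$ annihilates most directions. The bounds of Lee and Zhang [2024], for the data augmentation sampler with unknown noise level, are polynomial in the dimension. For $y=0$, a polylogarithmic Poincaré constant follows from Barthe and Klartag [2020], whose argument relies on symmetry.

Finally, if the prior itself confines each coordinate to a fixed range, no injectivity or data condition is needed.

**Theorem 7.** *(a) Assume **H1**. For all $\Lambda\ge1$ and $\mu\in\mathcal P_\Lambda$,*
$$
\mathrm{KL}(\mu P_\Lambda|\pi_\Lambda)\le(1-c_*/d)\,\mathrm{KL}(\mu|\pi_\Lambda), \tag{5}
$$
*where $1/c_*=1536\,\beta\Lambda^2\exp(L\Lambda^2/2+2G\Lambda)$.*

*(b) Let $g=0$ and $\Lambda=1$. For every large $L$ there are $d$ and a quadratic $f$ satisfying **H1** for which (5) can hold for all $\mu$ only if $c_*\le CL\mathrm e^{-L/2}$, with $C$ universal.*

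*Proof.* See Section 6.4. □

For $g=0$, the transport inequality behind (a) is due to Klartag [2014].

| Model | Condition on the likelihood | Single-site updates |
|---|---|---|
| Deconvolution (1) | any finitely supported blur | $O(d\log^a(d/\varepsilon))$ |
| Lasso (4) | injective on $\kappa d$-sparse vectors | $O(d\log(d/\varepsilon))$ |
| **H1** on a fixed box | none beyond **H1** | $O(d\log(\mathrm{KL}(\mu_0\vert\pi_\Lambda)/\varepsilon))$ |

*Table 1: Updates sufficient for error $\varepsilon$, under the assumptions of Theorems 4, 6 and 7. The second row requires $\varepsilon\ge2\mathrm e^{-d}$.*

These results describe the dependence on $d$ and $\varepsilon$ for fixed model parameters. The exponents $a,b$ are large, and the constants grow exponentially with the signal-to-noise ratio, so they do not give practical run lengths. Theorem 7(b) shows that such growth is unavoidable in the box model. The proof of Theorem 4 uses that images are two-dimensional.

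## 4 Proofs of Section 2

### 4.1 Proof of Proposition 1

For a random vector $Y$, write $\mathrm{KL}(Y)$ for the entropy of its law relative to $\pi_\Lambda$. Let $S$ be a triangular bijection of $\Omega$ with the regularity stated for $T$. Successive one-dimensional changes of variables give
$$
\mathrm{KL}(S(Z))=\mathbb E\Big[U(S(Z))-U(Z)-\sum_j\log\partial_jS_j(Z)\Big]. \tag{6}
$$
Put $W=(1-t)X+tZ$ and $X^j=(X_{<j},W_j,X_{>j})$. Formula (6) applies to $X$, $W$ and each $X^j$. Convexity of $U$ and of $-\log$ gives
$$
\mathrm{KL}(W)\le(1-t)\,\mathrm{KL}(X). \tag{7}
$$

Write $\mathcal K_j=\mathcal K_j(\mu)$, and let $\mathcal K'_j$ be the same quantity for the law of $X^j$. Since $X^j_{-j}=X_{-j}$, the chain rule gives $\mathrm{KL}(X)-\mathrm{KL}(X^j)=\mathcal K_j-\mathcal K_j'$. By (6), the Jacobian terms in $\sum_j\{\mathrm{KL}(X)-\mathrm{KL}(X^j)\}$ are exactly those in $\mathrm{KL}(X)-\mathrm{KL}(W)$. Hence
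$$
\mathrm{KL}(X)-\mathrm{KL}(W)=\sum_j(\mathcal K_j-\mathcal K_j')+\mathbb E[\mathcal D_f+\mathcal D_g], \tag{8}
$$
where $\mathcal D_\psi=\sum_j\{\psi(X^j)-\psi(X)\}-\{\psi(W)-\psi(X)\}$.

By **H1**(i), we have $f(X^j)-f(X)\le-tv_j\partial_jf(X)+Lt^2v_j^2/2$ and $f(W)-f(X)\ge-t\langle v,\nabla f(X)\rangle$. Therefore $\mathcal D_f\le Lt^2\|v\|^2/2$.

For $g$, telescoping gives
$$
\mathcal D_g=\sum_j\{\phi_j(W_j)-\phi_j(X_j)\},\qquad \phi_j(s)=g(X_{<j},s,X_{>j})-g(W_{<j},s,X_{>j}).
$$
Since $T$ is triangular, $W_{<j}$ is a function of $X_{<j}$. So the function $\phi_j$ is determined by $X_{-j}$.

Let $\omega_j$ be the oscillation of $\phi_j$. Only terms $\psi_e$ involving $j$ contribute to it. Thus $\omega_j\le2t\sum_i\Gamma_{ji}|v_i|$, where $\Gamma_{ji}$ is $\alpha_0$ times the number of terms involving both $i$ and $j$. The matrix $\Gamma$ is symmetric with row sums at most $G$, so $\sum_j\omega_j^2\le4t^2G^2\|v\|^2$.

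The variational formula for entropy and Hoeffding's lemma give $|\nu'(\phi)-\nu(\phi)|\le \mathrm{KL}(\nu'|\nu)+(\operatorname{osc}\phi)^2/8$ for all laws $\nu,\nu'$. We apply this conditionally on $X_{-j}$, with $\nu=\pi_\Lambda(\cdot\mid X_{-j})$, and with $\nu'$ the conditional law first of $W_j$ and then of $X_j$. This yields
$$
\mathbb E\,\mathcal D_g\le\sum_j(\mathcal K_j'+\mathcal K_j)+t^2G^2\,\mathbb E\|v\|^2 .
$$
When this is inserted in (8), the terms $\mathcal K'_j$ cancel. The claim follows from (7). □

### 4.2 Proof of Proposition 3

(a) The function $v_j$ vanishes at $z_j=\pm\Lambda$. Integration by parts in $z_j$ gives $\mathbb E[v_j\partial_jU(Z)]=\mathbb E[\partial_jv_j]$. So (6) becomes the classical identity (see Talagrand [1996] and Cordero-Erausquelin [2002])
$$
\mathrm{KL}(\mu|\pi_\Lambda)=\mathbb E\Big[\mathcal R_U+\sum_j\{\partial_jv_j-\log(1+\partial_jv_j)\}\Big].
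$$
It remains to use $s-\log(1+s)\ge\frac14\min(s^2,|s|)$ for $s>-1$.

(b) Fix $z_{-j}$ such that the line $\{z_j=s\}$ through it meets $\mathsf G$. On this line $\langle u,z\rangle=u_j(s-s_0)$ with $|s_0|\le7K$. Let $J=[-8K,8K]$. On $J$ we have $|\partial_jU|\le K+9KL+G$, so the conditional density of $Z_j$ varies on $J$ by a bounded factor.

Put $w(s)=\langle u,v\rangle/u_j$. The components $v_i$ with $i<j$ do not depend on $s$, so $w'=\partial_jv_j$. Moreover $\mathcal R_{|\langle u,\cdot\rangle|}=|u_j|\,\varrho(s)$, where
$$
\varrho(s)=|s-s_0+w(s)|-\operatorname{sign}(s-s_0)\,\{s-s_0+w(s)\}.
$$
Let $M=\max_J|w|$. We claim that
$$
N(M)\le72K\int_J\{\varrho+N(w')\}\,\mathrm ds. \tag{9}
$$

If $\int_J|w'|\ge M/2$, then Jensen's inequality and (2) give $\int_JN(w')\ge18K\,N(M/(36K))\ge N(M)/(72K)$.

Otherwise $w$ has constant sign on $J$ and $|w|\ge M/2$ there. Consider the interval of length $\min(1,M/4)$ adjacent to $s_0$, on the left if $w>0$ and on the right if $w<0$. On it the displacement crosses the kink, and $\varrho=2|s-s_0+w|\ge M/2$. Hence $\int_J\varrho\ge N(M)/8$. This proves (9).

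On $\mathsf G$ we have $s\in J$ and $N(\langle u,v\rangle)\le16N(M)$. Since the conditional density varies on $J$ by a bounded factor, (9) gives the claim conditionally on $Z_{-j}=z_{-j}$. Now integrate over $z_{-j}$. □

## 5 Local estimates for the deconvolution posterior

In this section $U$ is given by (1), **H2** holds and $n>2r$. Constants depend only on $(h,\sigma,\alpha)$, and in Proposition 10 also on $B$. We write $\check h_p=h_{-p}$ and $\eta=1/\{4r(r+1)\}$.

Since $\sum_p h_p=1$, the difference $x_p-(Hx)_p$ is a combination of increments of $x$ inside $Q(p,r)$. Hence
$$
|x_p|\le|(Hx)_p|+C\sum_{p'\in Q(p,r)}|\mathrm Dx(p')|_q . \tag{10}
$$

The first lemma says in two ways that an approximate null vector of a convolution must be spread out.

**Lemma 8.** *(a) If $w:\mathbb Z^2\to\mathbb R$ has at most $k$ nonzero entries, then $\|w\|\le Ck^{1/\eta}\|h*w\|$.*

*(b) For every bounded $w:\mathbb Z^2\to\mathbb R$, every $p$ and every integer $s\ge1$,*
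$$
|w_p|\le Cs^2\|\check h*w\|_\infty+Cs^{-\eta/8}\Big(\sum_{p'\in Q(p,2rs)}w_{p'}^2\Big)^{1/2}.
$$

*Proof.* We first show that, for normalized Lebesgue measure on the frequency torus,
$$
\mathrm{Leb}\{|\hat h|\le\tau\}\le C\tau^\eta\qquad\text{for all }\tau>0. \tag{11}
$$
The map $p\mapsto p_1+(2r+1)p_2$ is injective on $Q(0,r)$, and its range has length $1/\eta$. So for each frequency $\xi$,
$$
|\hat h(\xi+t(1,2r+1))|=c_h\prod_i|\mathrm e^{\mathrm it}-\zeta_i(\xi)|,
$$
with at most $1/\eta$ factors. Here $c_h>0$ is the modulus of one entry of $h$ and does not depend on $\xi$. If the left side is at most $\tau<c_h$, then $\mathrm e^{\mathrm it}$ lies within $(\tau/c_h)^\eta$ of some $\zeta_i(\xi)$. Such $t$ have measure at most $C\tau^\eta$ in a period. Averaging over $\xi$ gives (11).

(a) We argue as in Donoho and Stark [1989]. Since $\|\hat w\|_\infty^2\le k\|w\|^2$, (11) shows that for $\tau=ck^{-1/\eta}$ at most half of $\int|\hat w|^2$ comes from $\{|\hat h|\le\tau\}$. Thus $\|h*w\|^2\ge\tau^2\|w\|^2/2$.

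(b) Put $\Theta=1-|\hat h|^2/\|h\|_1^2\in[0,1]$. Define kernels $\varphi$ and $\varphi'$ by
$$
\hat\varphi=\Theta^s,\qquad \hat\varphi'=\|h\|_1^{-2}\,\hat h\sum_{i=0}^{s-1}\Theta^i .
$$
Both are supported in $Q(0,2rs)$, and $w=\varphi*w+\varphi'*\check h*w$. We have $\|\varphi'\|\le s$, and so $\|\varphi'\|_1\le Cs^2$. By (11) with $\tau=s^{-1/4}$,
$$
\|\varphi\|^2\le Cs^{-\eta/4}+\exp(-2\sqrt s/\|h\|_1^2)\le Cs^{-\eta/4}.
$$
The Cauchy–Schwarz inequality finishes the proof. □

Define the maximal function of the data by
$$
\mathcal M(p)=\max_{s\ge0}\frac1{|Q(p,s)|}\sum_{p'\in Q(p,s)}(1+y_{p'}^2),\qquad p\in\mathbb T .
$$

**Proposition 9.** *Let $b=1+64/\eta$. There are $c_0,C>0$ such that for every $y$ and every $\mathsf A\subset\mathbb T$,*
$$
\int\exp\Big(c_0\sum_{p\in\mathsf A}|x_p|\Big)\,\pi(\mathrm dx)\le\exp\Big(C\sum_{p\in\mathsf A}\mathcal M(p)^b\Big).
$$

*Proof.* By (10), $\|x\|_1\le CU(x)+d+\|y\|_1$. So if $c_0$ is small and $\|\theta\|_\infty\le c_0$, the log-concave law $\pi^\theta\propto \mathrm e^{\langle\theta,x\rangle}\pi$ is well defined and has exponential tails. Write $\mathbb E_\theta$ for its expectation. We show that
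$$
\mathbb E_\theta|x_p|\le C\mathcal M(p)^b\qquad\text{for all }p\text{ and all }\|\theta\|_\infty\le c_0. \tag{12}
$$
This suffices: we have $\log\int \mathrm e^{\langle\theta,x\rangle}\mathrm d\pi=\int_0^1\langle\theta,\mathbb E_{t\theta}x\rangle\,\mathrm dt$, and we may sum over the $2^{|\mathsf A|}$ vectors $\theta$ equal to $\pm c_0$ on $\mathsf A$ and to zero elsewhere.

By translation it is enough to prove (12) at $p=0$. Extend all functions on $\mathbb T$ periodically to $\mathbb Z^2$. Let $\rho=Hx-y$ be the residual and $m_p=(\mathbb E_\theta\rho_p^2)^{1/2}$. Almost everywhere,
$$
\nabla U=\sigma^{-2}\,\check h*\rho+\alpha\,\mathrm D^\top\zeta,
$$
where $\zeta(p)\in[-1,1]^2$ satisfies $\langle\zeta(p),\mathrm Dx(p)\rangle=|\mathrm Dx(p)|_q$. Integration by parts gives
$$
\mathbb E_\theta[\partial_pU]=\theta_p,\qquad \mathbb E_\theta[x_p\partial_pU]=1+\theta_p\mathbb E_\theta x_p. \tag{13}
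$$

*Step 1: a conditional energy estimate.* For $R\ge2r$ put
$$
\chi_p=(1+|p|/R)^{-3},\qquad \varsigma(R)=\sup_{p\in\mathbb Z^2}\frac{1+m_p}{R+|p|}.
$$
We claim that, if $c_0$ is small enough, there is $c_1>0$ such that
$$
\varsigma(R)\le c_1\quad\Longrightarrow\quad\sum_{p\in\mathbb Z^2}\chi_p\big(m_p^2+\mathbb E_\theta|x_p|\big)\le CR^2\mathcal M(0). \tag{14}
$$

All sums below converge, because $\chi$ is summable and the other factors are periodic. Multiply the second identity in (13) by $\chi_p$ and sum over $\mathbb Z^2$:
$$
\mathbb E_\theta\sum_p\Big[\sigma^{-2}\rho_p\,\big(h*(\chi x)\big)_p+\alpha\langle\zeta(p),\mathrm D(\chi x)(p)\rangle\Big]\le\sum_p\chi_p\big(1+c_0\mathbb E_\theta|x_p|\big).
$$
For $|p'-p|\le r$ we have $|\chi_{p'}-\chi_p|\le C\chi_p/(R+|p|)$, and $\chi_{p'}$ is comparable to $\chi_p$. So we may replace $(h*(\chi x))_p$ by $\chi_p(\rho_p+y_p)$, and $\mathrm D(\chi x)(p)$ by $\chi_p\mathrm Dx(p)$, with errors at most
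$$
\frac{C\chi_p}{R+|p|}\sum_{p'\in Q(p,r)}|x_{p'}| .
$$
Under a log-concave law, the $L^2$ norm of a linear form is at most a universal multiple of its $L^1$ norm [Borell, 1974]. Therefore $\mathbb E_\theta|\rho_px_{p'}|\le Cm_p\mathbb E_\theta|x_{p'}|$. Using also $\rho_p(\rho_p+y_p)\ge(\rho_p^2-y_p^2)/2$, we obtain
$$
\sum_p\chi_p\big(m_p^2+\mathbb E_\theta|\mathrm Dx(p)|_q\big)\le C\sum_p\chi_p(1+y_p^2)+C\{c_0+\varsigma(R)\}\sum_p\chi_p\mathbb E_\theta|x_p| .
$$
On the other hand, (10) gives
$$
\sum_p\chi_p\mathbb E_\theta|x_p|\le C\sum_p\chi_p\big(1+y_p^2+m_p^2+\mathbb E_\theta|\mathrm Dx(p)|_q\big).
$$
The constants in these two inequalities do not depend on $c_0$ or $R$. So for small $c_0$ and $c_1$, the sum in (14) is at most $C\sum_p\chi_p(1+y_p^2)$. By periodicity, $\sum_{|p|\le s}(1+y_p^2)\le Cs^2\mathcal M(0)$ for all $s\ge1$. Summing over the dyadic scales $s=2^iR$ proves (14).

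*Step 2: the residual cannot concentrate at one pixel.* The first identity in (13) gives
$$
\|\check h*\mathbb E_\theta\rho\|_\infty\le\sigma^2(c_0+4\alpha).
$$
The function $U-\rho_p^2/(2\sigma^2)$ is convex. By Prékopa's theorem the law of $\rho_p$ is therefore $\sigma^{-2}$-strongly log-concave, and its variance is at most $\sigma^2$ [Brascamp and Lieb, 1976]. Thus $m_p\le\sigma+|\mathbb E_\theta\rho_p|$.

Suppose that $\varsigma(R)\le c_1$ and $|p|\le R$. Apply Lemma 8(b) to $w=\mathbb E_\theta\rho$ with $s=\lceil R^{1/4}\rceil$. Since $\chi\ge c$ on $Q(p,2rs)$, (14) gives
$$
m_p\le CR^{1/2}+CR^{-\eta/32}\{R^2\mathcal M(0)\}^{1/2}\le CR^{1-\eta/32}\mathcal M(0)^{1/2}. \tag{15}
$$

*Step 3: choice of the scale.* Let $\gamma=1-\eta/64$, and fix $R_0\ge2r$ with $2R_0^{\gamma-1}\le c_1$. Since $(m_p)$ is bounded, there is a smallest $R\ge R_0$ such that
$$
m_p\le\max(R,|p|)^\gamma\qquad\text{for all }p\in\mathbb Z^2 .
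$$
For this $R$ we have $\varsigma(R)\le2R^{\gamma-1}\le c_1$, so (14) and (15) apply.

If $R>R_0$, minimality forces $m_p=R^\gamma$ for one of the finitely many $p$ with $|p|<R$. Then (15) gives $R^{\eta/64}\le C\mathcal M(0)^{1/2}$. Since $\mathcal M\ge1$, we get $R\le C\mathcal M(0)^{32/\eta}$ in all cases. The term $p=0$ of (14) now gives (12). □

**Proposition 10.** *Assume **H3**$(B,\ell)$ for an integer $1\le\ell\le d$, and put $r_1=8r+2$. There are constants $C_1$ and $K$ such that:*

*(a) $\pi(\|x\|_\infty>C_1\ell^b+t)\le d\,\mathrm e^{-4\ell-c_0t}$ for all $t\ge0$.*

*(b) With $\pi$-probability at least $1-d\,\mathrm e^{-4\ell}$, every $r_1$-connected component of $\{p:|x_p|+|y_p|>K\}$ has fewer than $\ell$ pixels.*

*Proof.* (a) A ball with fewer than $\ell$ pixels lies in a connected set with exactly $\ell$ pixels. Hence $\mathcal M\le(1+B^2)\ell$. Apply Proposition 9 to singletons, then Markov's inequality and a union bound.

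(b) Let $\mathsf A$ be $r_1$-connected with $|\mathsf A|=\ell$, and put $K_1=(1+B^2)(1+8r_1)$. We first show that $\mathcal M\le K_1$ on at least half of $\mathsf A$.

Each $p\in\mathsf A$ with $\mathcal M(p)>K_1$ is the centre of a ball on which the average of $1+y^2$ exceeds $K_1$. Select disjoint balls among these greedily, by decreasing radius, and let $V$ be their total size. The balls with doubled radii cover all the centres, so there are at most $4V$ such $p$.

The set $\mathsf A$ lies in a connected set of size at most $r_1\ell$. Its union with the selected balls is still connected, so **H3** gives
$$
K_1V\le(1+B^2)(r_1\ell+V).
$$
Thus $V\le\ell/8$, and the set $\mathsf A'=\{p\in\mathsf A:\mathcal M(p)\le K_1\}$ has at least $\ell/2$ elements.

Take $K\ge2\sqrt{K_1}$, so that $|y_p|\le K/2$ on $\mathsf A'$. For $K$ large, Proposition 9 applied to $\mathsf A'$ gives
$$
\pi\big(|x_p|+|y_p|>K\text{ for all }p\in\mathsf A\big)\le\exp\{-(\ell/2)(c_0K/2-CK_1^b)\}.
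$$
There are at most $dC^\ell$ choices of $\mathsf A$, and every component with at least $\ell$ pixels contains one of them. A large enough $K$ therefore gives the claim. □

## 6 Proofs of Section 3

### 6.1 Proof of Theorem 4

Let $K$ be as in Proposition 10, and put $K'=\{1+\sigma^{-2}\|h\|_1(1+\|h\|_1)\}K$. Enlarge $C_1$ so that $\Lambda=C_1\ell^b\ge8K'$. By Proposition 10(a),
$$
\|\pi_\Lambda-\pi\|_{\rm TV}=\pi(\Omega^c)\le d\,\mathrm e^{-4\ell}\le\varepsilon/2, \tag{16}
$$
and in particular $\pi_\Lambda\le2\pi$. Let $\mu\in\mathcal P_\Lambda$ be arbitrary. We prove (3) for $\mu$.

*Step 1: curvature from the prior.* Let $\psi_p(x)=\alpha|\mathrm Dx(p)|_q$, and let $I_p$ be the set of three pixels on which it depends. Let $\mathsf G_p$ be the event that $|Z_j|\le K'$ and $|\partial_jf(Z)|\le K'$ for all $j\in I_p$. We claim that
$$
\mathbb E\big[\mathbb 1_{\mathsf G_p}N(|\mathrm Dv(p)|_q)\big]\le C\,\mathbb E\Big[\mathcal R_{\psi_p}+\sum_{j\in I_p}N(\partial_jv_j)\Big]. \tag{17}
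$$

For $q=1$, apply Proposition 3(b) to each of the two differences.

For $q=2$, write $|w|_2=\frac14\int|\langle\omega,w\rangle|\,\mathrm d\omega$, where the integral is over the unit circle. On the arc $\{\omega_1,\omega_2\ge1/2\}$, the linear form $x\mapsto\langle\omega,\mathrm Dx(p)\rangle$ has coefficients $\omega_1$, $\omega_2$ and $-\omega_1-\omega_2$. So Proposition 3(b) applies to it, whichever pixel of $I_p$ comes last. Integrate the resulting inequality over the arc. The integral of the remainders is at most $C\mathcal R_{\psi_p}$, since remainders are nonnegative. By Jensen's inequality, (2) and equivalence of norms on $\mathbb R^2$, the integral of $N(\langle\omega,w\rangle)$ over the arc is at least $cN(|w|_2)$. This proves (17).

We have $\mathcal R_f=\|Hv\|^2/(2\sigma^2)$ and $|\mathrm Dv(p)|_q\le8\Lambda$. Summing (17) over $p$, and using (2) and Proposition 3(a), we get
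$$
\mathbb E\,\Xi\le C\Lambda\,\mathrm{KL}(\mu|\pi_\Lambda),\qquad\text{where }\ \Xi=\|Hv\|^2+\sum_p\mathbb 1_{\mathsf G_p}|\mathrm Dv(p)|_q^2. \tag{18}
$$

*Step 2: pixels far from large values.* Let $\mathsf S_0=\{p:|Z_p|+|y_p|>K\}$, and let $\mathsf S$ be its $(3r+1)$-neighbourhood. The derivative $\partial_jf(Z)$ involves $Z$ and $y$ only on $Q(j,2r)$. So if $p\notin\mathsf S$, the event $\mathsf G_{p'}$ holds for all $p'\in Q(p,r)$. Applying (10) to $v$ gives
$$
\|v\mathbb 1_{\mathsf S^c}\|^2\le C\,\Xi .
$$

*Step 3: the remaining pixels.* Let $\mathsf E$ be the event that all $r_1$-connected components of $\mathsf S_0$ have fewer than $\ell$ pixels. By Proposition 10(b), $\mathbb P(\mathsf E^c)\le2d\,\mathrm e^{-4\ell}$.

Let $\mathsf S^1,\mathsf S^2,\dots$ be the $(3r+1)$-neighbourhoods of these components. They partition $\mathsf S$ and lie at mutual distances greater than $2r$. Hence the vectors $H(v\mathbb 1_{\mathsf S^i})$ have disjoint supports.

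On $\mathsf E$, each $\mathsf S^i$ has size and diameter at most $C\ell$. If $C_0$ is large, its $r$-neighbourhood does not wrap around the torus, so Lemma 8(a) applies to $v\mathbb 1_{\mathsf S^i}$. Summing over $i$, we find that on $\mathsf E$,
$$
\|v\mathbb 1_{\mathsf S}\|^2\le C\ell^{2/\eta}\|H(v\mathbb 1_{\mathsf S})\|^2\le C\ell^{2/\eta}\big(\|Hv\|^2+\|v\mathbb 1_{\mathsf S^c}\|^2\big)\le C\ell^{2/\eta}\,\Xi .
$$
On $\mathsf E^c$ we use $\|v\|^2\le4\Lambda^2d$. Together with (18) and $d\le \mathrm e^\ell$, this shows that for every $\mu\in\mathcal P_\Lambda$,
$$
\mathbb E\|v\|^2\le A\big\{\mathrm{KL}(\mu|\pi_\Lambda)+\mathrm e^{-2\ell}/4\big\},\qquad A=C\Lambda^2\ell^{2/\eta}. \tag{19}
$$

*Step 4: conclusion.* By **H3**, $\|y\|^2\le B^2d$. So the uniform law satisfies $\mathrm{KL}(\mu_0|\pi_\Lambda)\le\operatorname{osc}_\Omega U\le Cd\Lambda^2$. By Corollary 2 and (19), $\mathrm{KL}(\mu_0P_\Lambda^k|\pi_\Lambda)\le\varepsilon^2/2$ once $k\ge CAd\ell$. Pinsker's inequality and (16) give the theorem, with $a=2b+2/\eta+1$. □

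### 6.2 Proof of Corollary 5

(a) We use the following theorem of Milman [2009]. If $\pi$ is log-concave and $\inf_{s}\int|F-s|\,\mathrm d\pi\le M$ for all $1$-Lipschitz $F$, then the Poincaré constant of $\pi$ is at most a universal multiple of $M^2$.

Let $F$ be $1$-Lipschitz with $\pi_\Lambda(F)=0$, and let $\varphi$ be continuous with $|\varphi|\le1/4$. The law $\mu=\{1+\varphi-\pi_\Lambda(\varphi)\}\pi_\Lambda$ belongs to $\mathcal P_\Lambda$ and satisfies $\mathrm{KL}(\mu|\pi_\Lambda)\le1$. By (19),
$$
\pi_\Lambda(F\varphi)=\mathbb E[F(X)-F(Z)]\le\sqrt{2A}.
$$
Taking the supremum over $\varphi$ gives $\pi_\Lambda(|F|)\le4\sqrt{2A}$.

Outside $\Omega$ we have $|F(x)|\le2\sqrt d\,\|x\|_\infty$. So Proposition 10(a) gives $\int_{\Omega^c}|F|\,\mathrm d\pi\le C\Lambda$. Milman's theorem therefore applies with $M=C\sqrt A$.

(b) Run the chain of Theorem 4 in continuous time, with a rate-one Poisson clock at each pixel, up to time $\tau=C\ell^a$. For large $C$ it makes at least $C_2d\ell^a$ steps with probability at least $1-\varepsilon$. Its law at time $\tau$ is then within $2\varepsilon$ of $\pi$.

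Let $j=\lceil \mathrm e^2(4r+1)^2\tau\rceil$. Run a second chain with the same initial values and the same randomness, but perform only the updates in $Q(p,2rj)$. The initial pixels are independent, so this chain can be simulated at expected cost $C\tau^3$, from the data in $Q(p,C\tau)$.

An update reads only pixels within distance $2r$. Suppose that the two chains differ at $p$ at time $\tau$. Tracing the disagreement backwards gives a path of $j$ pixels starting at $p$, with steps of length at most $2r$, whose clocks ring at decreasing times in $[0,\tau]$. This has probability at most $\{(4r+1)^2\tau\}^j/j!\le \mathrm e^{-j}\le\varepsilon$. □

### 6.3 Proof of Theorem 6

We work on $\Omega$ with constants independent of $\Lambda$, and let $\Lambda\to\infty$ at the end. Condition **H1** holds with $L=B^2/\sigma^2$ and $G=\alpha$.

Let $\mu_{0,\Lambda}$ be $\mu_0$ conditioned on $\Omega$. The bounds $\alpha\|x\|_1\le U(x)\le\|x\|^2/(2s^2)+Cd$ give
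$$
\mu_{0,\Lambda}\le \mathrm e^{Cd}\pi_\Lambda,\qquad \pi_\Lambda(\mathrm e^{U/2})\le \mathrm e^{Cd}.
$$
The first inequality passes to every $\mu=\mu_{0,\Lambda}P_\Lambda^k$. For such $\mu$, the Cauchy–Schwarz inequality shows that $Y=U(X)+U(Z)$ satisfies $\mathbb E\,\mathrm e^{Y/4}\le \mathrm e^{Cd}$. Since $\|v\|\le Y/\alpha$, there is $C'$ such that
$$
\mathbb E\big[\|v\|^2\mathbb 1_{\{Y>C'd\}}\big]\le \mathrm e^{-2d}.
$$

On $\{Y\le C'd\}$, each of $\|X\|_1$, $\|Z\|_1$ and $\|\nabla f(Z)\|^2$ is at most $Cd$. So for a large constant $K$, the set
$$
\mathsf S=\{j:\max(|X_j|,|Z_j|,|\partial_jf(Z)|)>K\}
$$
has at most $\kappa d$ elements. By **H4**, $\kappa\|v\mathbb 1_{\mathsf S}\|\le\|Hv\|+B\|v\mathbb 1_{\mathsf S^c}\|$. Off $\mathsf S$ we have $|v_j|\le2K$, so (2) gives, on this event,
$$
\|v\|^2\le C\Big\{\|Hv\|^2+\sum_{j\notin\mathsf S}N(v_j)\Big\}.
$$

Take $\Lambda\ge8K$ and apply Proposition 3, with $u$ running over the coordinate vectors. This gives (3) with $A=C$ and $\delta=\mathrm e^{-2d}$. Since $\mathrm{KL}(\mu_{0,\Lambda}|\pi_\Lambda)\le Cd$, Corollary 2 and Pinsker's inequality give the stated bound for $\|\mu_{0,\Lambda}P_\Lambda^k-\pi_\Lambda\|_{\rm TV}$.

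The chains with kernels $P$ and $P_\Lambda$ can be coupled to agree until the first one leaves $\Omega$. So for fixed $k$, $\mu_{0,\Lambda}P_\Lambda^k\to\mu_0P^k$ in total variation as $\Lambda\to\infty$. Likewise $\pi_\Lambda\to\pi$, which completes the proof. □

### 6.4 Proof of Theorem 7

(a) We follow the approach of Klartag [2014]. Fix $z_{-j}$. As a function of $s=z_j$, the potential differs from an affine function by a term of oscillation at most $\omega=L\Lambda^2/2+2G\Lambda$. Let $\varphi$ be the exponential of minus this affine function. By symmetry we may assume that $\varphi$ is nonincreasing.

The function $w=v_j$ vanishes at $\pm\Lambda$ and satisfies $|w|\le2\Lambda$. From $w(s)^2\le2\int_{-\Lambda}^s|ww'|$ we get
$$
\int w^2\varphi\le4\Lambda\int|ww'|\,\varphi\le\int\big\{w^2/2+8\Lambda^2\min(w'^2,|w'|)\big\}\varphi .
$$
By (2), it follows that $\mathbb Ev_j^2\le48\Lambda^2\mathrm e^{\omega}\,\mathbb EN(\partial_jv_j)$. Proposition 3(a) then gives (3) with $A=192\Lambda^2\mathrm e^\omega$ and $\delta=0$. Corollary 2 gives (5).

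(b) Take $d=\lfloor \mathrm e^{L/2-1}/2\rfloor$ and $f(x)=\frac L2\sum_j(x_j-\bar x)^2$, where $\bar x$ is the mean of the coordinates. Let $Y=\bar Z+\xi/\sqrt{Ld}$, with $\xi$ standard Gaussian and independent of $Z$.

The pair $(Z,Y)$ has density proportional to $\exp\{-\frac L2\sum_j(z_j-s)^2\}$ on $\Omega\times\mathbb R$. So $Y$ has density proportional to $\mathbb P(|s+\xi/\sqrt L|\le1)^d$. For $|s|\le1/L$ this quantity is at least $(1-\mathrm e^{1-L/2})^d\ge1/2$. Hence the density of $Y$ is at most $L$, and $\mathrm{Var}(Y)\ge1/(12L^2)$. For large $L$, the centred function $F(x)=\sum_jx_j$ therefore satisfies $\pi_\Lambda(F^2)\ge d^2/(24L^2)$.

Each conditional variance of $F$ is at most $2/L$, so $\pi_\Lambda(F\,(F-P_\Lambda F))\le2/L$. Applying (5) to $\mu=(1+tF)\pi_\Lambda$ and letting $t\to0$ gives $\pi_\Lambda((P_\Lambda F)^2)\le(1-c_*/d)\,\pi_\Lambda(F^2)$. By the Cauchy–Schwarz inequality, $c_*\pi_\Lambda(F^2)/(2d)\le2/L$. Thus $c_*\le96L/d$. □
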